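# A SQUARE-ROOT PROOF OF THE MINDE–DPS ERROR RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expected information gain (EIG) of an experiment can be estimated by the energy needed to steer a diffusion sampler toward the posterior. Anonymous (2026) bounds the error of this estimator in terms of guidance error, terminal truncation, and sample size. We give a simpler proof under the same assumptions by comparing square roots. The square roots of the EIG and of the steering cost are the lengths of two vectors in one Hilbert space. A single Girsanov calculation and the inequality $\log x\le x-1$ show that these vectors are close, and the theorem follows from the triangle inequality. The argument also gives a sharper bound for weakly informative designs.

## 1 INTRODUCTION

Bayesian optimal experimental design (BOED) ranks experiments by their EIG, which is rarely available in closed form. Anonymous (2026) replaces it with a *steering cost*: the time integral of the squared guidance used in diffusion posterior sampling (DPS; Chung et al., 2023). The main theorem of that paper, Theorem 3, bounds the resulting error. The difficulty is that approximate guidance enters twice. It changes the function being averaged, and it changes the distribution of the samples.

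The original proof is the only one we know. It imports the score–KL identity of Mutual Information Neural Diffusion Estimation (MINDE; Franzese et al., 2024) and splits the bias into three terms. One is the terminal residual. A second is bounded by Cauchy–Schwarz. The third passes through Girsanov's theorem, two data-processing steps, total variation, Pinsker's inequality, and Jensen's inequality. After taking square roots, one triangle inequality does this work. Our ingredients are classical, and Appendix A describes their origins.

This paper makes two contributions:

- **A simpler proof at full strength.** We use no lemma of the original paper, and we do not assume the MINDE identity or any inequality between divergences. Beyond basic stochastic calculus, the only inputs are time reversal and Girsanov's theorem for a bounded drift. Both already underlie the hypotheses of the theorem.
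- **A square-root error bound.** The proof gives an explicit, dimension-free inequality that implies the original rate and improves on it when the EIG is small.

## 2 PROBLEM FORMULATION

### 2.1 BOED

Fix a history $H_{k-1}$ and a design $\xi$, and suppress both in the notation. Let $p_0=p(\theta\mid H_{k-1})$ be the current belief on $\mathbb R^D$. Draw $y$ from the predictive distribution, and let $q_0=p(\theta\mid H_{k-1},y,\xi)$. The target is

$$\mathrm{EIG}=\mathbb E_y\big[D_{\mathrm{KL}}(q_0\|p_0)\big].$$

### 2.2 Steering-Cost Estimation

**Forward noising.** Let $p_t$ and $q_t$ be the marginals of $d\theta_t=a(t)\,dW_t$ started from $p_0$ and $q_0$, and put $A_T=\int_0^Ta(t)^2dt$. By Bayes' rule, the exact guidance is

$$g_t^\star:=\nabla_{\theta_t}\log p_t(y\mid\theta_t,\xi)=\nabla\log q_t-\nabla\log p_t .$$

We write $\hat g_t$ for its DPS approximation. Both fields depend on $y$.

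**Guided samplers.** A sampler with guidance $b$ is a continuous process $(X_s)_{0\le s\le T}$ satisfying

$$dX_s=a(T-s)^2\,(\nabla\log p_{T-s}+b_{T-s})(X_s)\,ds+a(T-s)\,dB_s,\qquad s<T. \tag{1}$$

The exact sampler has $b=g^\star$ and $X_0\sim q_T$. The DPS sampler has $b=\hat g$ and $X_0\sim p_T$. Let $\hat q_0$ be the law of the DPS output $X_T$ given $y$, and let $\hat q_t$ be the result of noising $\hat q_0$ forward to time $t$.

**Cost and error terms.** With $|\cdot|$ the Euclidean norm, the population steering cost, guidance discrepancy, and terminal residual are

$$\widehat{\mathcal J}=\frac12\,\mathbb E_y\int_0^Ta(t)^2\,\mathbb E_{\hat q_t}|\hat g_t|^2\,dt,$$

$$\varepsilon_{\mathrm{DPS}}^2=\mathbb E_y\int_0^Ta(t)^2\,\mathbb E_{q_t}|g_t^\star-\hat g_t|^2\,dt,\qquad \mathcal R_T=\mathbb E_y\big[D_{\mathrm{KL}}(q_T\|p_T)\big].$$

**Assumptions.** We adopt those of Anonymous (2026, Appendix E).

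- **(A1)** $T$, $A_T$, and $\mathrm{EIG}$ are finite.
- **(A2)** Girsanov's theorem applies to the exact and DPS samplers. That is, its change of measure carries the law of the first to the law of the second.
- **(A3)** There is a constant $G$ such that $|g_t^\star|\le G$ and $|\hat g_t|\le G$ at all states and times, for almost every $y$.
- **(A4)** The estimator $\widehat{\mathrm{EIG}}_M$ is the average of $M$ i.i.d. contributions with mean $\widehat{\mathcal J}$ and variance $v<\infty$.

## 3 METHOD

### 3.1 Information Gain as a Squared Length

We work throughout under the law of the exact sampler and represent every other sampler by its density $Z_b$. One calculation gives $\mathbb E[-\log Z_b]$ for all bounded $b$. At $b=0$, it expresses the EIG as a squared length, with $\sqrt{\mathcal R_T}$ as one coordinate. At $b=\hat g$, it equals

$$\Delta:=\mathcal R_T+\tfrac12\varepsilon_{\mathrm{DPS}}^2 .$$

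Replacing the exact guidance by $\hat g$ and dropping the terminal coordinate moves the vector by exactly $\sqrt\Delta$. Replacing exact samples by DPS samples then multiplies it by $\sqrt{Z_{\hat g}}$, which is within $\sqrt\Delta$ of $1$ in $L^2$. The single number $\Delta$ therefore controls the entire bias.

### 3.2 Error Analysis

**Theorem 1 (Square-root bound and MINDE–DPS error rate).** *Assume (A1)–(A4), and let $\kappa=G\sqrt{A_T/2}$. Then*

$$\Big|\sqrt{\mathrm{EIG}}-\sqrt{\widehat{\mathcal J}}\Big|\le(1+\kappa)\sqrt\Delta, \tag{2}$$

*and, for every $M\ge1$,*

$$\Big(\mathbb E\big|\mathrm{EIG}-\widehat{\mathrm{EIG}}_M\big|^2\Big)^{1/2}\le4(1+\kappa)^2\Big(\varepsilon_{\mathrm{DPS}}+\sqrt{\mathcal R_T}+\mathcal R_T\Big)+\sqrt{v/M}. \tag{3}$$

*In particular,*

$$\big|\mathrm{EIG}-\widehat{\mathrm{EIG}}_M\big|=O_p\Big(\varepsilon_{\mathrm{DPS}}+\sqrt{\mathcal R_T}+\mathcal R_T+M^{-1/2}\Big). \tag{4}$$

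Statement (4) is Theorem 3 of Anonymous (2026). Appendix B contains the complete proof.

## 4 DISCUSSION

**What the square root removes.** The original argument first bounds a KL divergence between path laws. It transfers that bound to the clean outputs and then to each noise level, converts it to total variation, and averages over $y$. In our argument, the observation, the trajectory, and the fresh noise share one probability space, so the same density serves at every stage. The terminal residual is a coordinate of the vector and needs no separate estimate. The MINDE identity, whose published proof is itself a Girsanov argument, becomes the case $b=0$ of a calculation that is needed anyway.

**Weakly informative designs.** With $\delta=(1+\kappa)\sqrt\Delta$, inequality (2) gives

$$|\mathrm{EIG}-\widehat{\mathcal J}|\le2\delta\sqrt{\mathrm{EIG}}+\delta^2 .$$

Suppose $\kappa$ is fixed and both $\mathrm{EIG}$ and $\Delta$ are of order $\gamma\to0$. The bias is then $O(\gamma)$, whereas the bias terms in (4) give only $O(\sqrt\gamma)$.

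**Limitations.** We analyze the same idealized estimator as the original theorem. Time is continuous, the guidance is bounded, and the samplers differ only in their guidance and initial law. Neither result covers discretization or the hybrid noising used in the original experiments. We have not optimized the constant in (3).

## A RELATED WORK

**Diffusion-based information estimates.** The estimator and the rate (4) are due to Anonymous (2026), the closest earlier work. The two moves in Section 3.1 correspond to that paper's integrand and path errors, with the terminal residual absorbed into the first. Franzese et al. (2024) give an expression for the error caused by approximate scores when the samples are exact. Foresti et al. (2026) study the sample complexity of MINDE, and Phillips et al. (2026) bound the error of an EIG gradient estimator by a score error.

**Entropy and change of measure.** Expressing relative entropy as the energy of a time-reversed drift goes back to Föllmer (1985). Our case $b=0$ follows the derivation of the MINDE identity by Franzese et al. (2024). Our case $b=\hat g$ is the path-space calculation familiar from Chen et al. (2023), which Anonymous (2026) also uses.

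**Square roots of densities.** Inequality (8) below is the classical bound of squared Hellinger distance by KL divergence, with its usual one-line proof. Comparing expectations through Hellinger distance is standard in Bayesian inverse problems (Stuart, 2010). Foster et al. (2021, Lemma A.11) use it as a multiplicative substitute for Pinsker's inequality, and Duong et al. (2022) use it to prove stability of the EIG under likelihood perturbations. Our contribution is to place the terminal residual, the guidance error, and the sampling error in one Hilbert space, which yields (2).

## B PROOFS FOR ERROR ANALYSIS

We use two standard facts.

**Time reversal** (Anderson, 1982; Haussmann & Pardoux, 1986). Let $\theta$ be a Brownian motion in $\mathbb R^D$ with initial law $\mu_0$ and marginals $\mu_t$. Then $X_s=\theta_{T-s}$ solves

$$dX_s=\nabla\log\mu_{T-s}(X_s)\,ds+dB_s\quad(s<T),\qquad X_0\sim\mu_T,$$

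for a Brownian motion $B$ in the filtration of $X$. The drift is smooth, hence locally Lipschitz, on $[0,T)\times\mathbb R^D$. The equation therefore determines the law of $X$.

**Girsanov's theorem** (Karatzas & Shreve, 1991, Section 3.5). Let $B$ be an $(\mathcal F_s)$-Brownian motion under $Q$. Let $u$ be bounded and progressively measurable, and let $\rho>0$ be $\mathcal F_0$-measurable with mean one. Then

$$Z=\rho\,\exp\Big(-\int_0^Tu_s\cdot dB_s-\frac12\int_0^T|u_s|^2ds\Big) \tag{5}$$

satisfies $\mathbb E_Q[Z\mid\mathcal F_0]=\rho$, and $B_s+\int_0^su_r\,dr$ is an $(\mathcal F_s)$-Brownian motion under the probability measure $ZQ$.

*Proof of Theorem 1.* If $A_T=0$, then $\mathrm{EIG}=\mathcal R_T$ and $\widehat{\mathcal J}=0$, and the claims are immediate. Otherwise, use the noise variance $\int_0^ta^2$ as the time variable. This changes none of the quantities in the theorem, so we may assume $a\equiv1$ and $T=A_T$.

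Let $Q$ be the joint law of $y$ and the exact sampler $X$, with $y$ included in $\mathcal F_0$. Given $y$, the process $X$ is the reversal of Brownian motion started from $q_0$, so $X_s\sim q_{T-s}$. Write $\mathbb E$ and $\|\cdot\|$ for expectation and $L^2$ norm under $Q$.

**Step 1 (One change of measure).** For $b\in\{0,\hat g\}$, define $Z_b$ by (5) with

$$\rho=\frac{p_T(X_0)}{q_T(X_0)},\qquad u_s=(g^\star_{T-s}-b_{T-s})(X_s).$$

Since $\mathbb E[\rho\mid y]=1$, the law of $y$ is the same under $Z_bQ$ as under $Q$. Under $Z_bQ$, given $y$, the process $X$ starts from $p_T$ and solves (1) with guidance $b$. The stochastic integral in (5) has mean zero because $u$ is bounded, so

$$\mathbb E[-\log Z_b]=\mathcal R_T+\frac12\,\mathbb E_y\int_0^T\mathbb E_{q_t}|g_t^\star-b_t|^2\,dt. \tag{6}$$

For $b=0$, the resulting process is the reversal of Brownian motion started from $p_0$. It has the same conditional law given $(y,X_T)$ as the exact sampler. Hence $1/Z_0=(dq_0/dp_0)(X_T)$, and the left side of (6) is $\mathrm{EIG}$. In particular, $\mathcal R_T<\infty$.

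For $b=\hat g$, the resulting process is the DPS sampler by (A2), and the right side of (6) is $\Delta$. From now on, write $Z=Z_{\hat g}$.

**Step 2 (The triangle inequality).** Enlarge the space by independent variables $\tau\sim\mathrm{Unif}(0,T)$ and $N\sim\mathcal N(0,I)$, independent of $(y,X)$. Set

$$U=\sqrt{T/2}\;g^\star_\tau\big(X_T+\sqrt\tau N\big),\qquad V=\sqrt{T/2}\;\hat g_\tau\big(X_T+\sqrt\tau N\big),$$

so that $|U|,|V|\le\kappa$. Given $(y,\tau)$, the point $X_T+\sqrt\tau N$ has law $q_\tau$ under $Q$. It has law $\hat q_\tau$ under $ZQ$, because $Z$ depends only on $(y,X)$. Step 1 and the definitions give

$$\mathrm{EIG}=\mathcal R_T+\|U\|^2,\qquad \Delta=\mathcal R_T+\|U-V\|^2,\qquad \widehat{\mathcal J}=\|\sqrt Z\,V\|^2. \tag{7}$$

Using $\mathbb EZ=1$ and $1-x\le-\log x$, we also have

$$\|1-\sqrt Z\|^2=2\,\mathbb E\big[1-\sqrt Z\big]\le\mathbb E[-\log Z]=\Delta. \tag{8}$$

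Now consider the three vectors

$$\big(\sqrt{\mathcal R_T},\,U\big),\qquad(0,\,V),\qquad\big(0,\,\sqrt Z\,V\big)$$

in $\mathbb R\oplus L^2(Q;\mathbb R^D)$. By (7), the first has length $\sqrt{\mathrm{EIG}}$, the last has length $\sqrt{\widehat{\mathcal J}}$, and the first two are at distance $\sqrt\Delta$. The triangle inequality and (8) yield

$$\Big|\sqrt{\mathrm{EIG}}-\sqrt{\widehat{\mathcal J}}\Big|\le\sqrt\Delta+\big\|(1-\sqrt Z)V\big\|\le(1+\kappa)\sqrt\Delta,$$

which is (2).

**Step 3 (The rate).** Put $r=\sqrt{\mathcal R_T}$ and $\eta=\|U-V\|=\varepsilon_{\mathrm{DPS}}/\sqrt2$, so that $\eta\le2\kappa$. By (7), we have $\sqrt\Delta\le r+\eta$ and $\sqrt{\mathrm{EIG}}+\sqrt{\widehat{\mathcal J}}\le r+2\kappa$. Multiplying (2) by the latter bound gives

$$\begin{aligned}|\mathrm{EIG}-\widehat{\mathcal J}|&\le(1+\kappa)(r+\eta)(r+2\kappa)\\&\le(1+\kappa)(r^2+4\kappa r+2\kappa\eta)\\&\le4(1+\kappa)^2\big(r^2+r+\varepsilon_{\mathrm{DPS}}\big).\end{aligned}$$

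By (A4), $\widehat{\mathrm{EIG}}_M-\widehat{\mathcal J}$ has root mean square $\sqrt{v/M}$. Adding the two errors proves (3), and Markov's inequality gives (4). ∎
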